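# Sequential Off-Policy Learning under Arbitrary Distribution Shift: Accelerated Rates without Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deployed policy generates the data on which its successor is trained. Accelerated rates for this loop are known when contexts are i.i.d. and every deployed policy is assumed to cover the optimal actions. We remove both assumptions: context and cost distributions may be chosen adversarially before each deployment, and no model of the costs is used. We first show that KL-regularized logarithmic smoothing can then suffer exponential regret, whatever its prior. We then construct a convex penalty under which pessimistic retraining maintains coverage by itself. With margin $\Delta$, batches of size $m$ and a class $\Theta$ of eluder dimension $\mathfrak e$, the regret summed over infinitely many deployments is
$$O\big(\Delta^{-1}\mathfrak e\log^2(2\mathfrak e)\log(e/\delta)+m\log(|\Theta|/\delta)\big)$$
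with probability $1-\delta$. The factor $\log|\Theta|$ that usually multiplies the eluder dimension is absent. Lower bounds show that, up to logarithmic factors, neither term can be improved in general. The same penalty gives a method that adapts to unknown margins and tolerates fully adversarial costs.

## 1 INTRODUCTION

Off-policy learning fits a decision rule to logs of contexts, actions and costs (Bottou et al., 2013; Swaminathan and Joachims, 2015). Leading methods minimize a pessimistic importance-weighted risk plus a Kullback–Leibler penalty (Sakhi et al., 2024). They need no cost model, and they succeed whenever the logs cover a good policy.

In production this step is repeated, and each learned policy collects the next batch. Zenati et al. (2023), Haddouche and Sakhi (2026) and Girard et al. (2026) prove that such loops can beat the square-root rate. Their analyses share two hypotheses. Contexts are i.i.d., and all policies that the learner might deploy cover the optimal one, either explicitly or through a bound on the variance of importance weights. The first hypothesis fails when users change. The second rules out by assumption the main danger of the loop, which is that a pessimistic learner abandons the best action and never sees it again.

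Haddouche and Sakhi (2026) close by asking whether the update itself can replace the coverage hypothesis, and whether acceleration survives arbitrary changes in the context distribution. We answer the two questions together.

**Contributions.** We show that their algorithms, run over all posteriors, lose coverage under shift for every prior (Proposition 3.1). Our main tool is a convex penalty that behaves like a logarithmic barrier on all action probabilities at all contexts, although its range is only nearly linear in the eluder dimension (Lemma 4.1). With this penalty, pessimistic retraining provably covers the optimal actions and has bounded total regret (Theorem 4.2). A variant has regret $\tilde O(\mathfrak e+\sqrt{\mathfrak e T})$ against any predictor, where $T$ is the number of rounds on which it disagrees with that predictor, with no assumption on the environment (Theorem 4.4). Theorem 5.1 gives lower bounds for every class.

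For adversarial contexts, the gap-dependent upper bound of Foster et al. (2021) requires a well-specified reward class and multiplies its eluder dimension by its log-cardinality. Their lower bound involves only a dimension of the policy class. To our knowledge, ours are the first upper bounds of that form.

**Outline.** Section 2 sets up the problem and Section 3 shows why the KL penalty is insufficient. Section 4 presents the new penalty and the algorithms. Section 5 gives lower bounds and Section 6 concludes. All proofs are in the appendix.

## 2 FRAMEWORK

**Policies.** Let $\mathcal X$ be a context space and $[K]$ the set of actions. We are given distinct predictors $f_\theta:\mathcal X\to[K]$ indexed by a finite set $\Theta$, with $|\Theta|\ge2$. Theorem 5.1 shows that finiteness is necessary for acceleration. For a pair $z=(x,a)$, write $d_\theta(z)=\mathbb 1\{f_\theta(x)=a\}$. A distribution $Q$ on $\Theta$ defines the policy $\pi_Q(a|x)=\pi_Q(z)=\mathbb E_{\theta\sim Q}\,d_\theta(z)$.

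**Sequential framework with shift.** At deployment $k\ge0$ the learner commits to a policy $\pi_k$. Knowing $\pi_k$ and the whole past, the environment chooses a batch size $n_k\le m$, a context distribution $\nu_k$, and cost distributions on $[-1,0]$ with means $c_k(x,a)$. All these choices are measurable for a $\sigma$-field $\mathcal F_{k-1}$. The learner then observes $n_k$ conditionally i.i.d. triples $(x_i,a_i,c_i)_{i\in I_k}$, with $x_i\sim\nu_k$ and $a_i\sim\pi_k(\cdot|x_i)$. Put $N_k=n_0+\dots+n_k$ and
$$R_k(\pi)=\mathbb E_{x\sim\nu_k,\,a\sim\pi(\cdot|x)}\,c_k(x,a).$$

Fix a comparator $\theta^\star$, with actions $a^\star(x)=f_{\theta^\star}(x)$ and policy $\pi_\star$. Any single deployment may face contexts never seen before, so we measure performance by
$$\mathrm{Reg}_k=\sum_{l=0}^{k}n_l\big(R_l(\pi_l)-R_l(\pi_\star)\big).$$

**Assumption 2.1 (Margin with a violation budget).** Let $g_k(x,a)=c_k(x,a)-c_k(x,a^\star(x))$. For some $\Delta\in(0,1]$ and $V\ge0$, almost surely,
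$$\sum_{k\ge0}n_k\varepsilon_k\le V,\qquad\text{where }\ \varepsilon_k=\mathbb E_{x\sim\nu_k}\max_{a\ne a^\star(x)}\big(\Delta-g_k(x,a)\big)_+ .$$

When $V=0$, the action $a^\star(x)$ is always best by $\Delta$, and the costs may otherwise drift freely. A positive $V$ accommodates small gaps, corruption and misspecification.

**Pessimistic estimator.** We use clipped inverse propensity scoring,
$$\hat R^{\gamma}_{0:k}(\pi)=\frac1{N_k}\sum_{l=0}^k\sum_{i\in I_l}\frac{\pi(a_i|x_i)\,c_i}{\max\{\pi_l(a_i|x_i),\gamma\}}.$$
Since costs are nonpositive, clipping can only make a policy look worse.

**Eluder dimension.** A sequence of pairs $s=(z_1,\dots,z_n)$ is an *eluder sequence* if, for each $i$, two of the functions $d_\theta$ agree on $z_1,\dots,z_{i-1}$ and differ on $z_i$. The maximal length $\mathfrak e$ is the eluder dimension of $\{d_\theta\}$ (Russo and Van Roy, 2013). A maximal sequence separates all predictors, so $\log_2|\Theta|\le\mathfrak e$. The columns of the matrix $(d_\theta(z))$ indexed by an eluder sequence are linearly independent, so $\mathfrak e$ is at most its rank over any field.

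We also use the *policy eluder dimension* $\mathfrak e_0$ of Foster et al. (2021). It is the largest $n$ for which there are $\theta_0,\dots,\theta_n$ and distinct pairs $(x_i,a_i)$ such that, for $1\le i\le n$,
$$f_{\theta_i}(x_i)=a_i\ne f_{\theta_0}(x_i),\qquad f_{\theta_i}(x_j)=f_{\theta_0}(x_j)\ \text{ whenever } j<i \text{ and } x_j\ne x_i. \tag{1}$$
Such pairs form an eluder sequence, so $\mathfrak e_0\le\mathfrak e$. Repeatedly choosing a disputed context and keeping the most popular action shows that $\mathfrak e_0\ge\log_K|\Theta|$. The two dimensions coincide for tabular classes and for binary classes closed under addition modulo 2, such as parities and graph cuts.

## 3 WARM-UP ON KL-REGULARIZED RETRAINING

### 3.1 Background: acceleration under coverage

Haddouche and Sakhi (2026) minimize a logarithmically smoothed risk plus $\mathrm{KL}(Q\|P)/(\lambda N_k)$, for a prior $P$. Over all distributions, both of their main algorithms return
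$$Q_{k+1}(\theta)\propto P(\theta)\exp\Big(\sum_{i\in I_0\cup\dots\cup I_k}d_\theta(x_i,a_i)\,u_i\Big), \tag{2}$$
where $u_i$ depends on the cost and propensity of observation $i$, and $u_i=0$ when $c_i=0$.

Their Theorem 4.4 assumes i.i.d. contexts, a margin, and $\pi(a^\star(x)|x)\ge C^\star$ throughout the class being optimized. For any $\alpha<1$, it gives excess risk of order $1/(\Delta C^\star\sqrt m\,k^\alpha)$, times a complexity term.

### 3.2 Shift destroys coverage

One might hope that a well-chosen prior makes the coverage hypothesis unnecessary. It does not.

**Proposition 3.1.** *For every $r\ge4$ there is a class with $K=2$ and $\mathfrak e\le2r+1$ that has the following property. For every prior and every update of the form (2), some environment with $m=1$, $\Delta=1$ and $V=0$ forces $\sup_k\mathrm{Reg}_k\ge2^{r/2}/8$ with probability at least $1/2$.*

The proof is in Appendix B. The environment first eliminates the predictors that cover an optimal action, and only then shows the context where that action matters. The KL penalty charges only $\log(1/p)$ for an action of probability $p$, which is too little to prevent this.

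## 4 SEQUENTIAL LEARNING WITH SELF-MAINTAINED COVERAGE

**The penalty.** A logarithmic barrier on every $\pi_Q(a|x)$ would protect rare actions, but its size would grow with $|\mathcal X|$. We instead charge $Q$ for each independent pair on which it is nearly certain.

For an eluder sequence $s$, let $H_Q(s)$ be the entropy of $(d_\theta(z))_{z\in s}$ under $\theta\sim Q$. For $j\ge1$ define
$$\Phi_j(Q)=\max_{s}\big\{3j\,|s|-2^jH_Q(s)\big\},$$
where the maximum is over all eluder sequences, including the empty one. From now on $P$ is uniform. Given $\beta\ge2$, $q\ge1$ and an integer $J\ge1$, set
$$\Omega(Q)=\beta\,\mathrm{KL}(Q\|P)+q\sum_{j=1}^J\Phi_j(Q).$$

For a reference distribution $\bar Q$, consider the vector $\big(d_\theta(z):\pi_{\bar Q}(z)\le2^{-j}\big)$, which records what $\theta$ does on all pairs that are rare under $\bar Q$. Let $\mathrm{KL}_j(Q\|\bar Q)$ be the divergence between its laws under $Q$ and $\bar Q$.

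**Lemma 4.1 (Small range, large curvature).** *The penalty $\Omega$ is convex and continuous, and $0\le\Omega\le\beta\log|\Theta|+3q\mathfrak eJ^2$. If $F$ is $\Omega$ plus a linear function and $\bar Q$ minimizes $F$, then for every $Q$,*
$$F(Q)-F(\bar Q)\ \ge\ \beta\,\mathrm{KL}(Q\|\bar Q)+q\sum_{j=1}^J2^j\,\mathrm{KL}_j(Q\|\bar Q).$$

The reason is that a rare pair has little entropy. If the maximizing sequence did not already determine it, appending it would increase the value. Hence at most $\mathfrak e$ pairs control all rare pairs, however many contexts there are.

> **Algorithm 1: Pessimistic retraining with the eluder penalty**
>
> **Input:** $\Delta$, $V$, $m$, $\delta$.
>
> Set $\lambda=\Delta/32$ and $q=\log(e/\delta)$. Let $\beta$ be the least power of two that is at least $\max\{2,2\lambda m\}$. Let $J$ be the least integer such that $J\ge\max\{5,\log_2\beta\}$ and
> $$q2^J\ge\beta\log|\Theta|+3q\mathfrak eJ^2+3\lambda V.$$
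> Set $\gamma=2^{-J}$ and $Q_0=\arg\min\Omega$.
>
> **For** $k\ge0$: deploy $\pi_k=\pi_{Q_k}$, collect a batch, and compute
> $$Q_{k+1}=\arg\min_Q\big\{\lambda N_k\hat R^\gamma_{0:k}(\pi_Q)+\Omega(Q)\big\}.$$

The algorithm retrains on all past data and deploys the minimizer unchanged. It adds no forced exploration, and its penalty does not depend on the data. Our main result follows.

**Theorem 4.2.** *Let Assumption 2.1 hold and let $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 satisfies, simultaneously for all $k\ge0$,*
$$\mathrm{Reg}_k\le C\Big(\frac{\mathfrak e\log^2(2\mathfrak e)}{\Delta}\log\frac e\delta+m\log\frac{|\Theta|}\delta+V\Big)$$
*and*
$$\inf_{x\in\mathcal X}\pi_k(a^\star(x)|x)\ \ge\ \frac{1}{C\big(\mathfrak e\log^2(2\mathfrak e)+\Delta m\log|\Theta|+\Delta V\big)},$$
*where $C$ is a universal constant.*

The proofs for this section are in Appendix C. Coverage is now a conclusion, and it holds even at contexts that have never appeared. For $n_k=m$ and $V=0$, the average excess risk of the first $k$ deployments is
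$$O\Big(\frac{\log(|\Theta|/\delta)}{k}+\frac{\mathfrak e\log^2(2\mathfrak e)\log(e/\delta)}{\Delta\,km}\Big).$$
Thus the exponent $\alpha=1$ is attained under arbitrary shift. The batch size multiplies neither $\mathfrak e$ nor $1/\Delta$ in the regret. On the class of Proposition 3.1, the regret falls from $2^{\Omega(r)}$ to $O(r\log^2r)$ at constant confidence.

For two actions, the same construction gives a bound in terms of the smaller dimension.

**Corollary 4.3.** *If $K=2$, a variant of the penalty gives Theorem 4.2 with $\mathfrak e\log^2(2\mathfrak e)$ replaced by $\mathfrak e_0\log(2\mathfrak e_0)\log|\Theta|$.*

**Adapting to an unknown margin.** Algorithm 1 needs $\Delta$ and $V$. When the policy is updated after each of $N$ interactions, both can be dropped at the price of logarithms of $N$. We shift costs to $[0,1]$, which makes clipping optimistic, and tune the penalty from the observed propensities.

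> **Algorithm 2: Self-tuned retraining** (batches of size one)
>
> Set $\beta=2$, $q=1$, $J=\lceil\log_2(KN)\rceil$, $\gamma=2^{-J}$ and $b=2\log|\Theta|+3\mathfrak eJ^2$.
>
> **For** $k=0,\dots,N-1$: set $\lambda_k=\frac12\sqrt{b/(b+\sum_{l<k}v_l)}$ and deploy $\pi_k=\pi_{Q_k}$, where
> $$Q_k=\arg\min_Q\Big\{\sum_{l<k}\mathbb E_Q\hat\ell_l+\Omega(Q)/\lambda_k\Big\}.$$
> On observing $(x,a,c)$, record $v_k=1-\pi_k(a|x)$ and $\hat\ell_k(\theta)=\dfrac{d_\theta(x,a)(1+c)}{\max\{\pi_k(a|x),\gamma\}}$.

**Theorem 4.4.** *Take any environment and any $\theta^\star\in\Theta$. Let $T$ be the number of rounds on which Algorithm 2 does not play $a^\star(x)$. Then*
$$\mathbb E\,\mathrm{Reg}_{N-1}\le3b+6\sqrt{b\,\mathbb ET},\qquad b=O\big(\mathfrak e\log^2(KN)\big).$$
*In particular, suppose that for some $\alpha\in(0,1]$ and $\Delta>0$, and for all $k$ and $\theta$,*
$$R_k(d_\theta)-R_k(\pi_\star)\ge\Delta\,\nu_k(f_\theta\ne a^\star)^{1/\alpha}. \tag{3}$$
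*Then $\mathbb E\,\mathrm{Reg}_{N-1}\le6b+\big(144\,b\,\Delta^{-\alpha}N^{1-\alpha}\big)^{1/(2-\alpha)}$.*

Condition (3) is the Bernstein condition of supervised classification. It involves no importance weights, and $\theta^\star$ need only be best in its class. The same algorithm therefore has regret $\tilde O(\mathfrak e/\Delta)$ under a margin and $\tilde O(\sqrt{\mathfrak eN})$ against adversarial costs.

## 5 LOWER BOUNDS

Let $L$ be the Littlestone dimension of the class (Littlestone, 1988). It is the largest depth of a complete binary tree with a context at each internal node and distinct actions on its two outgoing edges, such that every root-to-leaf path is consistent with some predictor.

**Theorem 5.1.** *Fix any class, $\Delta\le1/8$, $\delta<1/32$ and batch size $m$. Suppose that an algorithm ensures $\sup_k\mathrm{Reg}_k\le B$ with probability at least $1-\delta$ in every environment satisfying Assumption 2.1 with $V=0$. Then*
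$$B\ge\max\Big\{\frac{\mathfrak e_0}{64\Delta}\log\frac1{32\delta},\ \frac{mL}4\Big\}.$$
*If the class is infinite and the guarantee is required only over the first $N$ interactions, then $B=\Omega(\sqrt N)$ for fixed $\Delta,\delta,m$.*

The proof, in Appendix D, adapts standard arguments; the first term follows the construction of Foster et al. (2021).

For an $r$-dimensional linear space of Boolean functions, $\mathfrak e=\mathfrak e_0=L=\log_2|\Theta|=r$. Theorem 4.2 is then tight up to the factor $\log^2(2r)$ and the additive term $m\log(1/\delta)$. More generally, its first term is tight up to $\log^2(2\mathfrak e)$ whenever $\mathfrak e=O(\mathfrak e_0)$. For every binary class, Corollary 4.3 matches the first lower bound up to $\log(2\mathfrak e_0)\log|\Theta|$.

The last statement of the theorem marks the limit of acceleration. Under arbitrary shift, no infinite class admits a uniform rate better than the square root. This includes linear policies on a continuum of contexts.

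## 6 CONCLUSION

Pessimistic retraining can maintain its own coverage and converge at an accelerated rate under arbitrary shift, provided its penalty reflects the structure of the policy class. Two problems remain. First, our results are statistical: we give no efficient way to minimize $\Omega$ for a general class. Second, when $\mathfrak e_0$ is much smaller than $\mathfrak e$, our bounds do not determine the exact complexity. In particular, we do not know whether the factor $\log|\Theta|$ in Corollary 4.3 is necessary.

# APPENDIX

## A EXTENDED RELATED WORK

**Sequential off-policy learning.** Zenati et al. (2023) and Girard et al. (2026) assume that, for every policy in the class, the variance of the optimal policy's importance weights is bounded by a power of the excess risk. Girard et al. derive this condition from a margin together with coverage of the optimal action. Haddouche and Sakhi (2026) assume that coverage directly. For shifting contexts they prove a generalization bound and leave convergence open. These works allow infinite classes, which Theorem 5.1 excludes in our setting. We borrow from Haddouche and Sakhi the protocol and the combination of change of measure with Ville's inequality.

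**Adversarial contexts.** Exp4 has regret $O(\sqrt{KN\log|\Theta|})$ (Auer et al., 2002). Dann et al. (2023) obtain logarithmic regret under a gap between policy values. Under shift, such a gap may vanish even when every context has a large margin. Mou et al. (2020) study a policy eluder dimension in reinforcement learning, and Hanneke (2024) relates it to class cardinality and other dimensions. Analyses based on confidence sets, starting with Russo and Van Roy (2013), pay a confidence radius for each element of an eluder sequence. Our proof uses no confidence set.

**Regularizers.** Barriers for bandit problems go back to Abernethy et al. (2008) and Foster et al. (2016). A self-concordant barrier on the set of all policies $\pi_Q$ would not suffice here: for parities on $r$ bits, that set is a simplex of dimension $2^r-1$. The step that absorbs variance into regret follows Wei and Luo (2018) and Zimmert and Seldin (2021). Adding an entropy term to handle delayed updates follows Zimmert and Seldin (2020). Bubeck et al. (2018) use weighted entropies at several scales on a fixed hierarchy, whereas our partitions depend on $Q$. Related comparisons between entropy and chain-type dimensions appear in code sparsification (Brakensiek and Guruswami, 2025).

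## B PROOFS OF SECTION 3

### B.1 Proof of Proposition 3.1

The actions are $0$ and $1$. The contexts are $x_\circ$ and the pairs $(i,\sigma)\in[r]\times\{\pm1\}$. Let $\Theta=\{\pm1\}^r\cup\{\circ\}$, and for $u\in\{\pm1\}^r$ set
$$f_u(i,\sigma)=\mathbb 1\{u_i=\sigma\},\quad f_u(x_\circ)=0,\qquad f_\circ(i,\sigma)=0,\quad f_\circ(x_\circ)=1.$$
With two actions, an eluder sequence uses each context at most once, so $\mathfrak e\le2r+1$. The cost is $-1$ for $a^\star(x)$ and $0$ otherwise. Let $\eta=2^{-r/2}$.

If $P(\circ)\le\eta$, take $\theta^\star=\circ$. The optimal action at $x_\circ$ then has initial probability at most $\eta$.

Otherwise, choose $\theta^\star=u$ with $P(u)\le2^{-r}\le\eta P(\circ)$. Draw contexts uniformly from $\{(i,-u_i):i\in[r]\}$ until the predictors other than $u$ and $\circ$ have posterior mass at most $\eta$. Each of them errs on one of these contexts. So if this phase never ends, every deployment has regret at least $\eta/r$ and the total is infinite. The predictors $u$ and $\circ$ agree on these contexts, so (2) preserves the ratio of their masses. When the phase ends, the optimal action at $x_\circ$ therefore has probability at most $2\eta$.

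In both cases, show $x_\circ$ from then on. The posterior does not move until the optimal action is drawn. With probability at least $1/2$, this does not happen in the next $\lfloor1/(4\eta)\rfloor$ rounds. Then at least $1/(4\eta)$ deployments each incur regret at least $1-2\eta\ge1/2$. ∎

## C PROOFS OF SECTION 4

We use two standard facts.

- *Change of measure.* For $w>0$, we have $\mathbb E_Q\phi-w\,\mathrm{KL}(Q\|\bar Q)\le w\log\mathbb E_{\bar Q}e^{\phi/w}$. The same holds with $\mathrm{KL}_j$ when $\phi$ is a function of the vector that defines $\mathrm{KL}_j$.
- *Ville's inequality.* A nonnegative supermartingale $(M_k)$ satisfies $\sup_kM_k\le M_0/\delta$ with probability at least $1-\delta$.

### C.1 Proof of Lemma 4.1

The function $3j|s|-2^jH_Q(s)$ depends on $s$ only through its length and the partition it induces on $\Theta$. Hence $\Phi_j$ is a maximum of finitely many continuous convex functions. The empty sequence gives $\Phi_j\ge0$, and nonnegativity of entropy gives $\Phi_j\le3j\mathfrak e$. This proves the first statement.

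**Rare pairs are determined.** Let $s$ attain $\Phi_j(Q)$, and let $z$ satisfy $p=\pi_Q(z)\le2^{1-j}$. We claim that $d_\theta(z)$ is a function of $(d_\theta(z'))_{z'\in s}$ on all of $\Theta$.

If not, $(s,z)$ is an eluder sequence. Binary entropy is at most $p\log(e/p)$, which increases on $[0,1]$. Therefore
$$2^j\big(H_Q(s,z)-H_Q(s)\big)\le2\log(e2^{j-1})\le2j<3j.$$
So $(s,z)$ has a larger value than $s$, a contradiction.

**Curvature.** For $0<t\le2^{-J}$, put $Q_t=(1-t)\bar Q+tQ$ and let $s$ attain $\Phi_j(Q_t)$. Write $\mathrm{KL}_s$ for the divergence between laws of $(d_\theta(z))_{z\in s}$. Then
$$H_{Q_t}(s)-(1-t)H_{\bar Q}(s)-tH_Q(s)=(1-t)\mathrm{KL}_s(\bar Q\|Q_t)+t\,\mathrm{KL}_s(Q\|Q_t).$$

Every pair with $\pi_{\bar Q}(z)\le2^{-j}$ has $\pi_{Q_t}(z)\le2^{1-j}$, so it is determined by $s$. Data processing gives $\mathrm{KL}_s(Q\|Q_t)\ge D_j(t)$, where $D_j(t)$ is the divergence between the laws of $(d_\theta(z):\pi_{\bar Q}(z)\le2^{-j})$ under $Q$ and $Q_t$. Since $s$ is also a candidate at $\bar Q$ and at $Q$,
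$$\Phi_j(Q_t)\le(1-t)\Phi_j(\bar Q)+t\,\Phi_j(Q)-t\,2^jD_j(t).$$
The same entropy identity applies to $\mathrm{KL}(\cdot\|P)$. Consequently,
$$F(\bar Q)\le F(Q_t)\le(1-t)F(\bar Q)+tF(Q)-t\Big(\beta\,\mathrm{KL}(Q\|Q_t)+q\sum_j2^jD_j(t)\Big).$$
Rearrange, divide by $t$, and let $t\downarrow0$. Lower semicontinuity of the divergence gives the result. ∎

### C.2 Proof of Theorem 4.2

**Step 1: a potential that controls coverage.** For $i\in I_k$, put
$$\hat c_i(\theta)=\frac{d_\theta(x_i,a_i)\,c_i}{\max\{\pi_k(a_i|x_i),\gamma\}}.$$
Then $Q_k$ minimizes $F_k(Q)=\lambda\sum_{l<k}\sum_{i\in I_l}\mathbb E_Q\hat c_i+\Omega(Q)$. Let $Q^\star$ be the point mass at $\theta^\star$, and define
$$X_k=F_k(Q^\star)-F_k(Q_k)\ge0.$$
Lemma 4.1 gives $X_0\le\beta\log|\Theta|+3q\mathfrak eJ^2$.

Let $\tau$ be the first $k$ such that $\pi_k(a^\star(x)|x)\le\gamma$ for some $x$. If $\tau$ is finite, the pair $(x,a^\star(x))$ is one of those that define $\mathrm{KL}_J(\cdot\|Q_\tau)$. Hence $\mathrm{KL}_J(Q^\star\|Q_\tau)\ge\log(1/\gamma)$. Since $J\ge5$, Lemma 4.1 yields
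$$X_\tau\ge q2^JJ\log2>3q2^J. \tag{4}$$

**Step 2: splitting an update into levels.** Condition on $\mathcal F_{k-1}$ and suppose $k<\tau$. Write $\beta=2^{j_0}$. Give a pair $z$ level $0$ if $\pi_k(z)>1/\beta$. Otherwise its level is the largest $j\le J$ with $\pi_k(z)\le2^{-j}$. The possible levels are $0,j_0,\dots,J$.

Set $w_0=\beta$ and $\mathrm{KL}_0=\mathrm{KL}$, and set $w_j=2^j$ for $j\ge j_0$. Then
$$W:=\sum_jw_j=2^{J+1},\qquad w_j\ge2\lambda m,\qquad\max\{\pi_k(z),\gamma\}\ge\frac1{2w_j}\ \text{ at level }j. \tag{5}$$

Let $\hat c^{\,j}_i$ equal $\hat c_i$ if $(x_i,a_i)$ has level $j$, and zero otherwise. Let $\chi_j(x,\theta)$ indicate that $(x,f_\theta(x))$ has level $j$. Below, expectations over $x$ are under $\nu_k$. Define
$$B_j(\theta)=\mathbb E_x\big[\chi_j(x,\theta)\,c_k(x,a^\star(x))\big],$$
$$\phi_j(\theta)=\lambda\sum_{i\in I_k}\big(\hat c^{\,j}_i(\theta^\star)-\hat c^{\,j}_i(\theta)\big)+\lambda n_k\big(B_j(\theta)-B_j(\theta^\star)\big).$$
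The sum $\sum_jB_j(\theta)$ does not depend on $\theta$. Therefore
$$X_{k+1}-X_k=\sum_j\mathbb E_{Q_{k+1}}\phi_j-\big(F_k(Q_{k+1})-F_k(Q_k)\big).$$

Each $\phi_j$ depends on $\theta$ only through the values of $d_\theta$ on pairs of level $j$. Lemma 4.1, the bound $q\ge1$ and change of measure give
$$X_{k+1}-X_k\le\sum_jw_j\log Z_j,\qquad Z_j=\mathbb E_{\theta\sim Q_k}e^{\phi_j(\theta)/w_j}.$$
By the weighted arithmetic–geometric mean inequality,
$$e^{(X_{k+1}-X_k)/W}\le1+\frac1W\sum_jw_j(Z_j-1). \tag{6}$$

**Step 3: the expectation at one level.** Fix $\theta$ and $j$. Using positive and negative parts of the gap, define
$$G_j^\pm(\theta)=\mathbb E_x\big[\chi_j(x,\theta)\,g_k(x,f_\theta(x))_\pm\big],$$
$$U_j(\theta)=\mathbb E_x\big[\mathbb 1\{f_\theta(x)\ne a^\star(x)\}\big(\chi_j(x,\theta)+\chi_j(x,\theta^\star)\big)\big].$$
Costs are nonpositive, so clipping raises their estimates. Since $k<\tau$, no action of $\theta^\star$ is clipped. Thus
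$$\mathbb E\,\hat c^{\,j}_i(\theta)\ge B_j(\theta)+G_j^+(\theta)-G_j^-(\theta),\qquad\mathbb E\,\hat c^{\,j}_i(\theta^\star)=B_j(\theta^\star).$$

Let $Y=\frac\lambda{w_j}\big(\hat c^{\,j}_i(\theta^\star)-\hat c^{\,j}_i(\theta)\big)$. This variable vanishes unless the two predictors disagree at $x_i$, the logged action is one of theirs, and the logged pair has level $j$. By (5),
$$|Y|\le2\lambda\le1,\qquad\mathbb EY^2\le2\lambda^2U_j(\theta)/w_j.$$
Hence $\mathbb Ee^Y\le\exp(\mathbb EY+\mathbb EY^2)$. Independence within the batch gives $\mathbb E\,e^{\phi_j(\theta)/w_j}\le e^{y_1-y_2}$, where
$$y_1=\frac{\lambda n_k}{w_j}\big(G_j^-(\theta)+2\lambda U_j(\theta)\big),\qquad y_2=\frac{\lambda n_k}{w_j}G_j^+(\theta).$$

Since $\lambda n_k/w_j\le1/2$, both numbers lie in $[0,1]$. It follows that
$$e^{y_1-y_2}-1\le(e^{y_1}-1)+(e^{-y_2}-1)\le2y_1-\tfrac12y_2.$$
Averaging over $\theta$, we obtain
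$$w_j(\mathbb EZ_j-1)\le\lambda n_k\,\mathbb E_{\theta\sim Q_k}\big[2G_j^-(\theta)+4\lambda U_j(\theta)-\tfrac12G_j^+(\theta)\big]. \tag{7}$$

**Step 4: summing the levels.** With $x\sim\nu_k$ and $a\sim\pi_k(\cdot|x)$, let
$$\bar G_k^\pm=\mathbb E\,g_k(x,a)_\pm,\qquad\bar U_k=\mathbb P(a\ne a^\star(x)).$$
Then $\sum_j\mathbb E_{Q_k}G_j^\pm=\bar G_k^\pm$ and $\sum_j\mathbb E_{Q_k}U_j=2\bar U_k$. The definition of $\varepsilon_k$ gives $\bar G_k^-\le\varepsilon_k$ and $\Delta\bar U_k\le\bar G_k^++\varepsilon_k$. As $8\lambda=\Delta/4$, summing (7) yields
$$\sum_jw_j(\mathbb EZ_j-1)\le\lambda n_k\big(\tfrac94\varepsilon_k-\tfrac14\bar G_k^+\big).$$
Together with (6), this shows that
$$M_k=\exp\Big(\frac1W\Big[X_k+\lambda\sum_{l<k}n_l\big(\tfrac14\bar G_l^+-\tfrac94\varepsilon_l\big)\Big]\Big),$$
stopped at $\tau$, is a nonnegative supermartingale.

**Step 5: conclusion.** By Ville's inequality and the choice of $J$, with probability at least $1-\delta$, every finite $k\le\tau$ satisfies
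$$X_k+\frac\lambda4\sum_{l<k}n_l\bar G_l^+\le X_0+\frac94\lambda V+2^{J+1}\log\frac1\delta\le3q2^J.$$
On this event, (4) forces $\tau=\infty$. So every optimal action always has probability greater than $2^{-J}$. Moreover, $R_l(\pi_l)-R_l(\pi_\star)\le\bar G_l^+$ and $X_k\ge0$, so $\mathrm{Reg}_k\le12q2^J/\lambda$ for all $k$.

It remains to bound $2^J$. The inequality $2^J\ge6\mathfrak eJ^2$ holds once $2^J$ exceeds a universal multiple of $\mathfrak e\log^2(2\mathfrak e)$. By minimality of $J$,
$$2^J=O\Big(\mathfrak e\log^2(2\mathfrak e)+\beta+\frac{\beta\log|\Theta|+\lambda V}q\Big).$$
Substituting $\beta\le2+4\lambda m$, $\log|\Theta|\le\mathfrak e$ and $\lambda=\Delta/32$ proves both claims. ∎

### C.3 Proof of Corollary 4.3

For a sequence of pairs $s$, let $\Theta_s=\{\theta:d_\theta(z)=0\text{ for all }z\in s\}$. Call $s$ a *chain* if $\Theta_s$ is nonempty and each successive pair strictly shrinks this set. When $K=2$, a chain satisfies (1): take $\theta_0\in\Theta_s$, and let $\theta_i$ be a predictor removed at step $i$. Hence $|s|\le\mathfrak e_0$.

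Let $H'_Q(s)$ be the entropy of the partition consisting of $\Theta_s$ and the singletons outside it. Replace $\Phi_j$ by
$$\Phi'_j(Q)=\max_{\text{chains }s}\big\{3(j+\log|\Theta|)\,|s|-2^jH'_Q(s)\big\}.$$

If this partition does not determine $d_\theta(z)$, then $z$ splits $\Theta_s$, so $(s,z)$ is a chain. The new partition breaks a set of mass at most $p=\pi_Q(z)$ into singletons. Therefore
$$H'_Q(s,z)-H'_Q(s)\le p\log(e|\Theta|/p).$$
For $p\le2^{1-j}$, the right side times $2^j$ is at most $2(j+\log|\Theta|)$. So a maximizing chain again determines all rare pairs.

The rest of Section C.1 applies to these partitions and proves Lemma 4.1 with $3\mathfrak eJ^2$ replaced by $b_J=3\mathfrak e_0J(J+\log|\Theta|)$. Make the same replacement in Algorithm 1. Section C.2 uses the penalty only through Lemma 4.1. Since $\log_2|\Theta|\le\mathfrak e_0\le|\Theta|$, the inequality $2^J\ge2b_J$ holds once $2^J$ exceeds a universal multiple of $\mathfrak e_0\log(2\mathfrak e_0)\log|\Theta|$. Step 5 then gives the result. ∎

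### C.4 Proof of Theorem 4.4

Let $m_k$ be the minimum of the objective that defines $Q_k$, for $0\le k\le N$. Use the levels of Section C.2 with $\beta=2$. Let $j$ be the level of the pair logged at round $k$, and let $p$ be its propensity.

Since $\Omega\ge0$ and $\lambda_{k+1}\le\lambda_k$, Lemma 4.1 and change of measure give
$$m_{k+1}-m_k\ge\min_Q\Big\{\mathbb E_Q\hat\ell_k+\frac{w_j}{\lambda_k}\mathrm{KL}_j(Q\|Q_k)\Big\}\ge-\frac{w_j}{\lambda_k}\log\mathbb E_{Q_k}e^{-\lambda_k\hat\ell_k/w_j}.$$
By the last inequality in (5), $0\le\lambda_k\hat\ell_k/w_j\le1$ and
$$\mathrm{Var}_{Q_k}(\hat\ell_k)\le\frac{p(1-p)}{\max\{p,\gamma\}^2}\le2w_jv_k.$$
Centering $\hat\ell_k$ and using $e^y\le1+y+y^2$ on $[-1,1]$, we get
$$m_{k+1}-m_k\ge\mathbb E_{Q_k}\hat\ell_k-2\lambda_kv_k.$$

Put $\Sigma=\sum_{k<N}v_k$. We have $m_0\ge0$ and $m_N\le\sum_k\hat\ell_k(\theta^\star)+b/\lambda_N$. Since $v_k\le1\le b$, we also have $\sum_kv_k/\sqrt{b+\sum_{l<k}v_l}\le2\sqrt\Sigma$. Summing over $k$,
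$$\sum_{k<N}\big(\mathbb E_{Q_k}\hat\ell_k-\hat\ell_k(\theta^\star)\big)\le2\sqrt{b(b+\Sigma)}+2\sqrt{b\Sigma}\le2b+4\sqrt{b\Sigma}.$$

Given $\mathcal F_{k-1}$, the mean of $\hat\ell_k(\theta^\star)$ is at most $1+R_k(\pi_\star)$. The mean of $\mathbb E_{Q_k}\hat\ell_k$ is at least $1+R_k(\pi_k)-K\gamma$. Given also the context $x$, the mean of $v_k$ is
$$1-\sum_a\pi_k(a|x)^2\le2\big(1-\pi_k(a^\star(x)|x)\big).$$
Thus $\mathbb E\Sigma\le2\,\mathbb ET$. Jensen's inequality and $K\gamma N\le1\le b$ give the first claim.

Under (3), Jensen's inequality gives $\rho:=\mathbb E\,\mathrm{Reg}_{N-1}\ge\Delta N(\mathbb ET/N)^{1/\alpha}$. If $\rho>6b$, the first claim implies
$$\rho^2\le144\,b\,\mathbb ET\le144\,b\,N^{1-\alpha}(\rho/\Delta)^\alpha.$$
Solving for $\rho$ gives the second claim. ∎

## D PROOFS OF SECTION 5

### D.1 Proof of Theorem 5.1

Let $\mathcal G=\{\sup_k\mathrm{Reg}_k\le B\}$, and let $T$ be the total number of suboptimal actions played. The event $\{\mathrm{Reg}_k\le B\}$ is $\mathcal F_{k-1}$-measurable. The conditional expected number of suboptimal actions in batch $k$ is at most that batch's regret divided by $\Delta$. Summing over the batches with $\mathrm{Reg}_k\le B$ gives, in every admissible environment,
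$$\mathbb E[T\mathbb 1_{\mathcal G}]\le B/\Delta. \tag{8}$$

**The eluder term.** Take pairs $z_i=(x_i,a_i)$, $i\le n$, and predictors $\theta_0,\dots,\theta_n$ as in (1). Set
$$h=\Big\lfloor\frac{\log(1/(32\delta))}{32\Delta^2}\Big\rfloor,\qquad S=\Big\lceil\frac{h+1+B/(\Delta\delta)}m\Big\rceil.$$
Rewards, the negatives of costs, are Bernoulli.

In environment $0$, the mean reward is $1/2+\Delta$ for $f_{\theta_0}(x)$ and $1/2$ for every other action. Stage $i$ shows $x_i$ for $S$ deployments, and $x_n$ is shown forever after stage $n$.

Environment $i\ge1$ differs in two ways. The pair $z_i$ has mean reward $1/2+2\Delta$, and the context remains $x_i$ after stage $i$. By (1), environment $i$ satisfies Assumption 2.1 with $V=0$ and comparator $\theta_i$.

Let $A_i$ be the event that $z_i$ is played at most $h$ times by the end of stage $i$. In environment $i$, this event implies $T\ge mS-h$. By (8), $\mathbb P_i(A_i)\le2\delta$.

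The event $A_i$ is determined by the first $h$ rewards of $z_i$, together with randomness that has the same law in environments $0$ and $i$. The Cauchy–Schwarz inequality gives
$$\mathbb P_0(A_i)^2\le\mathbb P_i(A_i)\,(1-16\Delta^2)^{-h}\le2\delta\,e^{32h\Delta^2}\le\tfrac1{16}.$$
Hence $\mathbb P_0(A_i^c\cap\mathcal G)\ge1/2$. The pairs $z_i$ are distinct and suboptimal in environment $0$, so (8) gives $B/\Delta\ge n(h+1)/2$. That is,
$$B\ge\frac n{64\Delta}\log\frac1{32\delta}. \tag{9}$$
Taking $n=\mathfrak e_0$ proves the first bound.

**The deployment term.** Choose a uniformly random path in a Littlestone tree of depth $L$, and let $\theta^\star$ realize it. Deployment $k<L$ shows the context at depth $k$ of the path. The cost is $-1$ for $a^\star(x)$ and $0$ otherwise.

Given the learner's past observations, the next edge is uniform. Each of these deployments therefore has expected regret at least $m/2$. Their total regret is at most $mL$, so it is at least $mL/4$ with probability at least $1/3$. The same holds for some fixed path. Since $\delta<1/3$, we get $B\ge mL/4$.

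**Infinite classes.** An infinite class contains sequences of the form (1) of every length, because $\mathfrak e_0\ge\log_K|\Theta'|$ for each finite subclass $\Theta'$. The proof of (9) uses only the first $nmS$ interactions, so we may take $n=\lfloor N/(mS)\rfloor$. For fixed $\Delta,\delta,m$, we have $mS=O(1+B)$. Inequality (9) then gives $(1+B)^2=\Omega(N)$. ∎
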